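# Logarithmic Regret in Convex Games without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast regret rates in convex games, like the regret bounds of Wang et al. for the Stochastically Extended Adversarial (SEA) model, rely on smooth losses. We show that smoothness can be dropped. We give an online learner that uses one subgradient per round and attains individual regret $O(\sqrt{nd}\log(dT))$ in self-play in every $n$-player general-sum Lipschitz convex game with $d$-dimensional strategy sets. To our knowledge, the best previous rate for this class was $O(\sqrt T)$. For fixed $n$ and $T\ge d$, our bound is optimal up to logarithmic factors. The learner needs no information about the opponents, the horizon or the noise level, and its regret against any adversary is $\tilde O(\sqrt{dT})$. We then treat players who see only one exact payoff value per round. They can attain regret $O((nd)^{3/2}\log(dT))$ in self-play while keeping a $\sqrt T$ rate against oblivious adversaries.

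## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$, pays a convex loss, and is compared with the best fixed point. For Lipschitz losses the worst-case regret is of order $\sqrt T$ [2]. Gradient-variation bounds [3] improve on this when the losses change slowly, and the SEA model [4, 5] adds stochastic noise. Wang, Barik, Zhao and Tan [1] gave parameter-free algorithms for that model, built on an Optimistic Online Newton Step.

Their central tool is the *Regret bounded by Variation in Utilities* (RVU) property, which was introduced to study games [7]. When all players learn, each faces slowly changing losses, and regret can fall from $\sqrt T$ to $\log T$ [11, 12]. These results require Lipschitz gradients. They exclude games whose losses have kinks at locations that the opponents control. Examples are congestion with piecewise-linear delays and coordination costs such as $\|x_i-x_j\|$. In such a game, an arbitrarily small move by one player can change another player's subgradient by a constant.

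We prove that logarithmic regret survives in these games. The proof rests on a new RVU inequality that involves only the variation of loss *values*, although the learner sees only subgradients.

**Table 1.** Individual regret in general-sum convex games. The first three rows show only the dependence on $T$. Here $\Lambda=\ln(edT)$.

| Algorithm | Free of smoothness | Feedback per round | Regret in self-play |
|---|---|---|---|
| Gradient descent [2] | ✓ | subgradient | $O(\sqrt T)$ |
| Optimistic methods, by the argument of [7] | ✗ | gradient | $O(T^{1/4})$ |
| Lifted or cautious optimism [11, 12] | ✗ | gradient | $O(\log T)$ |
| **Newton rule** (Theorem 4.1) | ✓ | subgradient | $O((d+\sqrt{nd})\Lambda)$ |
| **Centroid rule** (Theorem 4.1) | ✓ | subgradient | $O(\sqrt{nd}\,\Lambda)$ |
| **Audited centroid rule** (Theorem 4.4) | ✓ | one payoff | $O((nd)^{3/2}\Lambda)$ |

**Main Contributions.**

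1. We construct a learner with two guarantees that hold on every input sequence (Theorem 3.1). Its total squared movement is $O(\Lambda)$. Its regret is controlled by the squared increments of the instantaneous regret. An SEA bound without smoothness follows (Theorem 3.2).
2. We obtain logarithmic individual regret in all Lipschitz convex games (Theorem 4.1), with nearly optimal dependence on the dimension (Proposition 4.2).
3. We obtain logarithmic regret when each player observes only its own payoff, together with a safeguard against oblivious adversaries (Theorem 4.4).

### 1.1 Related Work

Fast no-regret dynamics were first found for zero-sum matrix games [8, 9] and then for finite general-sum games [7, 10], where constant regret is now known [13]. The closest results to ours are those of Farina et al. [11] and Soleymani et al. [12], who reach $O(\log T)$ in smooth convex games. Ellipsoid methods compute equilibria quickly [21, 22], but they pool the players' information.

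For a single learner, Zhao et al. [6] sharpened the parameter-free bounds of [1], still for smooth losses. The Hölder-adaptive bounds of [14] return to $\sqrt T$ at the Lipschitz endpoint.

With payoff-only feedback, learning in concave games was studied in [23]. Fast rates in matrix games were obtained with several queries per round [9], and $o(\sqrt T)$ regret with one observed expected payoff [24]. Gradient-variation bounds for two-point feedback appear in [25]. Worst-case one-point regret is $\tilde O(d^{3/2}\sqrt T)$ [26].

Several of our ingredients come from earlier work.

- Lifting to a cone with a logarithmic barrier, in order to bound movement, is due to [11]. See [20] for another use of conic lifting.
- Second-order corrections come from the Online Newton Step [16] and its optimistic versions [17, 1].
- Averaging over learning rates and comparators together comes from Squint and MetaGrad [18, 19].
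- The linearization gap is used to cancel variation terms in [15, 6], there through smoothness.
- Finite differences at a randomly shifted point are used in [27].

## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup of the SEA Model and of Convex Games

**The SEA model.** In round $t$, nature picks a distribution over losses, possibly depending on the past. Let $F_t$ be its mean. The learner plays $x_t\in\mathcal X$ and receives $g_t=\bar g_t+\xi_t$, where $\bar g_t$ is a subgradient of $F_t$ at $x_t$ and $\xi_t$ has conditional mean zero. Define

$$\mathfrak R_T(u)=\sum_{t=1}^T\big(F_t(x_t)-F_t(u)\big),\qquad \mathfrak R_T=\max_{u\in\mathcal X}\mathfrak R_T(u).$$

With $\delta_t=\max_{\mathcal X}(F_t-F_{t-1})-\min_{\mathcal X}(F_t-F_{t-1})$, the noise and the drift are measured by

$$\sigma_{1:T}^2=\mathbb E\sum_{t=1}^T\|\xi_t\|^2,\qquad V_{1:T}=\mathbb E\sum_{t=2}^T\delta_t^2 .$$

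For differentiable losses on a set of diameter $D$, we have $V_{1:T}\le D^2\Sigma_{1:T}^2$, where $\Sigma^2_{1:T}=\mathbb E\sum_t\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2$ is the adversarial variation used in [1].

**Convex games.** Player $i\in[n]$ has a strategy set $\mathcal X_i\subset\mathbb R^d$ and a loss $\ell_i(x_i,x_{-i})$. The players move simultaneously, so player $i$ faces $F_t=\ell_i(\cdot,x_{-i,t})$. We write $\mathfrak R_T^i$ for its regret and $\sigma^2_{i,1:T}$ for its noise. A player sees neither the actions nor the feedback of the others.

**Assumption 2.1 (Domain).** Each decision set is compact and convex, has nonempty interior, and has diameter at most $D$.

**Assumption 2.2 (Losses).** Each $F_t$ is convex and $G$-Lipschitz, and $\|g_t\|\le G$.

**Assumption 2.3 (Coupling).** Each $\ell_i$ is $L$-Lipschitz in $x_{-i}$.

Smooth games are covered. If $\nabla_{x_i}\ell_i$ is $\beta$-Lipschitz in $x_{-i}$, subtract $\ell_i(u_0,x_{-i})$ for a fixed $u_0$. This gives $L=\beta D$ and changes neither the gradients nor the regret.

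**Notations.** Norms are Euclidean, and $D_\phi$ is the Bregman divergence of $\phi$. We set $\Lambda=\ln(edT)$ and $M_T=\sum_{t=2}^T\|x_t-x_{t-1}\|^2$. The letter $C$ denotes absolute constants that may change between occurrences.

### 2.2 Existing Results

Optimistic methods satisfy RVU inequalities of the form

$$\sum_t\langle g_t,x_t-u\rangle\le\frac{c_1}{\eta}+\eta\sum_t\|g_t-g_{t-1}\|^2-\frac{c_2}{\eta}M_T .$$

Smoothness bounds the middle sum by the movement of the players, and the last term cancels that movement.

**Key Challenge.** Without smoothness, the middle sum can be linear in $T$ even for the fixed loss $|x|$. Smoothing does not repair this. At radius $r$ it adds a bias of order $rT$ and leaves a smoothness constant of order at least $1/r$, which again gives $\sqrt T$.

Our starting point is the decomposition

$$\langle g_t,x_t-u\rangle=\big(F_t(x_t)-F_t(u)\big)+B_t,\qquad B_t\ge0,$$

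valid for exact subgradients. The first term changes slowly when the players move slowly. All abrupt changes therefore lie in $B_t$, and $\sum_tB_t$ is exactly the amount by which linearization overstates the regret. We need a learner whose penalty for these changes is at most $\sum_t B_t$, and which itself moves slowly.

## 3 Conic Optimistic Learning for the SEA Model

Translate and rescale so that $0\in\mathcal X$ and $G=D=1$. The learner works on a truncated cone with a barrier:

$$\mathcal W=\{(a,y):0<a\le a_0,\ y\in a\mathcal X\},\qquad \phi(a,y)=-10d\ln(4a^2-\|y\|^2).$$

The point $(a,au)$ represents the comparator $u$ together with the learning rate $a$. There are two update rules. In both, $\epsilon\le1/32$ is an absolute constant fixed in Appendix A.1. The quantity $\kappa$ appears only in the bounds.

| Rule | $a_0$ | $\psi(z)$ | $\kappa$ |
|---|---|---|---|
| Newton | $\epsilon$ | $z^2$ | $d$ |
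| Centroid | $\epsilon\sqrt d$ | $\frac1{16}\big(\sqrt{1+64z^2}-1\big)$ | $\sqrt d$ |

> **Algorithm 1: Conic optimistic learner**
>
> Set $S_0\equiv0$ and $r_0=0$. For $t=1,2,\dots$:
>
> 1. Let $\Psi_t(w)=\phi(w)-S_{t-1}(w)-\langle r_{t-1},w\rangle$.
> 2. Let $w_t=(a_t,y_t)$ be the minimizer of $\Psi_t$ on $\mathcal W$ (Newton rule), or the mean of the density proportional to $e^{-\Psi_t}$ on $\mathcal W$ (centroid rule).
> 3. Play $x_t=y_t/a_t$ and receive $g_t$.
> 4. Set $r_t=(\langle g_t,x_t\rangle,-g_t)$, $\Delta_t=r_t-r_{t-1}$, and
> $$S_t(w)=S_{t-1}(w)+\langle r_t,w\rangle-\psi(\langle\Delta_t,w-w_t\rangle).$$

The Newton rule stores $O(d^2)$ numbers and solves one convex program in $d+1$ variables per round. The centroid rule needs the mean of a log-concave density, which we take to be exact. We state the results in the original scale.

**Theorem 3.1.** *Under Assumption 2.1, run Algorithm 1 on any vectors with $\|g_t\|\le G$. For every $T$,*

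$$M_T\le CD^2\Lambda. \tag{1}$$

*Let $u\in\mathcal X$, and let $\rho_1,\dots,\rho_T$ be any real numbers with $\rho_t\le\langle g_t,x_t-u\rangle$. Put $\rho_0=0$ and $P=\sum_{t=1}^T(\rho_t-\rho_{t-1})^2$. Then, for every $0<\eta\le a_0/(GD)$,*

$$\sum_{t=1}^T\rho_t\le\frac{Cd\Lambda}{\eta}+4\eta P-\frac{d\,M_T}{256\,\eta D^2}. \tag{2}$$

*In particular,*

$$\sum_{t=1}^T\rho_t\le C\big(GD\kappa\Lambda+\sqrt{d\Lambda P}\big)\qquad\text{and}\qquad\sum_{t=1}^T\langle g_t,x_t-u\rangle\le CGD\sqrt{dT\Lambda}. \tag{3}$$

Neither $\eta$ nor $(\rho_t)$ is an input, so both can be chosen in hindsight. Taking $\rho_t$ to be the instantaneous regret, plus a noise term, gives the next result.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies*

$$\mathbb E[\mathfrak R_T]\le C\Big(GD\kappa\Lambda+\sqrt{d\Lambda\,(D^2\sigma_{1:T}^2+V_{1:T})}\Big).$$

**Remark 3.3 (Comparison and required parameters).** Theorem 3.2 has the dependence $\sqrt{\sigma^2_{1:T}}+\sqrt{\Sigma^2_{1:T}}$ of [1, Theorem 3.2], with no smoothness assumption. That result also depends on the dimension, through a rank factor.

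Algorithm 1 uses only its own domain and $G$. If $G$ is unknown, start from a guess $G_0\le G$. Whenever $\|g_t\|$ exceeds the guess, discard that round, double the guess and restart. There are $J=O(1+\log(G/G_0))$ epochs. Summing over them multiplies (1), Theorem 3.2 and Theorem 4.1 by at most $O(J)$.

## 4 Logarithmic Regret in Convex Games

### 4.1 Subgradient feedback

The movement bound (1) holds whatever feedback a player receives. Each player therefore faces an SEA environment with logarithmic drift.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, suppose every player runs Algorithm 1. For every $i$ and $T$,*

$$\mathbb E[\mathfrak R_T^i]\le CD\Big((G\kappa+L\sqrt{nd})\,\Lambda+\sqrt{d\Lambda\,\sigma^2_{i,1:T}}\Big).$$

*With exact subgradients and the centroid rule, deterministically,*

$$\mathfrak R_T^i\le C\,(G+L\sqrt n)\,D\sqrt d\,\ln(edT).$$

*In that case the empirical distribution of play is an $O((G+L\sqrt n)D\sqrt d\,\Lambda/T)$-coarse correlated equilibrium. In a two-player zero-sum game, the average strategies have duality gap $O(GD\sqrt d\,\Lambda/T)$.*

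Against arbitrary opponents, including adaptive ones, the same learner keeps the second bound in (3). A polynomial dependence on $d$ is the price of dropping smoothness, as the classical construction of [30] shows.

**Proposition 4.2.** *Let $T\ge d\ge2$. For any possibly randomized algorithms with exact subgradient feedback, there is a game satisfying Assumptions 2.1–2.3 with $L=0$ in which*

$$\mathbb E[\mathfrak R_T^1]\ge \frac{GD\sqrt d}{8\log_2(2d)}.$$

**Remark 4.3 (Mixed populations).** The proof of Theorem 4.1 uses nothing about the opponents except (1). A player's bound is thus unaffected by noise in the feedback of others. It also holds when some opponents run projected subgradient descent with steps $D/(G\sqrt t)$, since their squared movement is at most $D^2(1+\ln T)$.

### 4.2 Payoff-only feedback

Now player $i$ observes only the number $\ell_i(x_{i,t},x_{-i,t})$. Take $G\ge L$, and assume that each $\mathcal X_i$ contains the ball of radius $\varrho D$ about the origin. Each player knows its own index and $n,d,T,G,D,\varrho$. The players share no randomness.

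In self-play, the players can take turns measuring finite differences. The difficulty is to remain safe in other environments, because a player cannot observe its own regret. We use rare random *audits*. By convexity, a linear model that passes local audits is nearly a lower bound on the loss over the whole domain. An audit rate of order $T^{-1/2}$ catches persistent errors, and yet two players seldom audit in the same round.

Rescale so that $G=D=1$, and set

$$\theta=\frac{\varrho}{ndT},\qquad p=\frac1{n\sqrt T},\qquad \tau=3d\theta^9,\qquad K=\lceil\log_2T\rceil+1 .$$

Let $\mathcal B$ be any bandit algorithm whose expected regret is at most $R_{\mathcal B}(T)$ on fixed sequences of at most $T$ convex losses with values in $[0,GD]$.

> **Algorithm 2: Audited learner for player $i$**
>
> Split time into blocks of $m=7(nd+1)$ rounds. Each block has $nd+1$ slots of seven rounds, labelled $0$ and $(j,l)\in[n]\times[d]$. In block $k$:
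>
> 1. Take the point $z_k$ proposed by Algorithm 1. Set $b=(1-1/T)z_k+\theta^2\zeta$, with $\zeta$ uniform on $[-1,1]^d$.
> 2. The scheduled action is $b+\theta^9\mathbf e_l$ in slot $(i,l)$ and $b$ in all other slots. In each round, independently with probability $p$, replace it by an *audit*: a uniform point in the ball of radius $\theta^7$ about $b$.
> 3. The *reading* of a slot is the value seen in at least four of its rounds in which the player did not audit. Let $\nu_0$ and $\nu_l$ be the readings of slots $0$ and $(i,l)$. Let $g_k$ be the projection of $((\nu_l-\nu_0)/\theta^9)_{l\le d}$ onto the unit ball.
> 4. An audit at $x$ *fails* if its observed value differs from $\nu_0+\langle g_k,x-b\rangle$ by more than $\tau$.
> 5. If a needed reading does not exist, or at least $K$ audits have failed so far, run $\mathcal B$ for all remaining rounds. Otherwise pass $g_k$ to Algorithm 1.

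**Theorem 4.4.** *Let $T\ge2$, and let Assumptions 2.1–2.3 and the conditions above hold.*

*(a) If every player runs Algorithm 2, then for every $i$,*

$$\mathbb E[\mathfrak R_T^i]\le CGD\,nd\,(\kappa+\sqrt{nd})\,\Lambda .$$

*For the centroid rule this is $O(GD(nd)^{3/2}\Lambda)$.*

*(b) On any fixed sequence of convex $G$-Lipschitz losses with values in $[0,GD]$, and for every comparator $u$, Algorithm 2 satisfies*

$$\mathbb E[\mathfrak R_T(u)]\le CGD\big(d\sqrt{n\Lambda}+n\Lambda\big)\sqrt T+R_{\mathcal B}(T).$$

By [26], one can take $R_{\mathcal B}(T)=\tilde O(GDd^{3/2}\sqrt T)$.

**Remark 4.5 (Scope).** Theorem 4.4 asks for more than Theorem 4.1. It needs exact payoffs, a common clock and distinct player indices. Its safeguard is proved only against oblivious adversaries.

## 5 Conclusions and Future Work

Convexity and Lipschitz continuity suffice for logarithmic regret in games, and the price of dropping smoothness is a factor of about $\sqrt d$. Several questions remain open. We do not know whether the factor $\log T$ can be removed, or whether the $\sqrt d$ rate is compatible with a dimension-free adversarial bound. Our results concern bounded strategy sets, and a comparator-adaptive version in the spirit of [1] would be valuable. With payoff-only feedback, the next cases are noisy payoffs and adaptive adversaries.

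## A Omitted Details of Section 3

In Sections A.1 and A.2 we take $G=D=1$ and $0\in\mathcal X$. For $w=(a,y)$, write $x(w)=y/a$. The definitions give

$$\|r_t\|^2\le2,\qquad\|\Delta_t\|^2\le8,\qquad\langle r_t,(a,au)\rangle=a\langle g_t,x_t-u\rangle,\qquad\langle r_t,w_t\rangle=0 .$$

### A.1 Auxiliary Lemmas

We use two standard facts.

- **Brascamp–Lieb inequality** (see [28]). If a density on an open convex set is proportional to $e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$, then $\operatorname{Var}\langle v,w\rangle\le\mathbb E[v^\top(\nabla^2U(w))^{-1}v]$.
- **Log-concave tails** [29]. Linear images of log-concave random vectors are log-concave. A real log-concave $X$ with $\mathbb EX^2\le1$ satisfies $\Pr(|X|>s)\le e^{1-s}$.

**Lemma A.1.** *Let $w=(a,y)$ and $w'=(a',y')$ lie in $\mathcal W$, and put $\hat a=\max(a,a')$. Then*

$$\nabla^2\phi(w)\succeq\frac{2d}{a^2}I,\qquad D_\phi(w,w')\ge\frac{d\,\|w-w'\|^2}{\hat a^2},\qquad\|x(w)-x(w')\|^2\le\frac{2\|w-w'\|^2}{\hat a^2}.$$

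*Proof.* The eigenvalues of the Hessian of $(s,y)\mapsto-\ln(s^2-\|y\|^2)$ are among $2/(s\pm\|y\|)^2$ and $2/(s^2-\|y\|^2)$. For $s=2a$ and $\|y\|\le a$, all are at least $2/(9a^2)$. Substituting $s=2a$ does not shorten directions, so the first claim follows.

The second claim follows by integrating along the segment, on which the first coordinate is at most $\hat a$. For the third, assume $a=\hat a$ and use $a(x(w)-x(w'))=(y-y')-(a-a')x(w')$ with $\|x(w')\|\le1$. ∎

Call a density on $\mathcal W$ *admissible* if it is proportional to $e^{-\phi-U}$ for a convex $U\in C^2(\mathbb R^{d+1})$. Write $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. Recall that $H$ is a metric and that $H^2\le\mathrm{KL}$.

**Lemma A.2.** *Let $q,q'$ be admissible, with means $\bar w=(\bar a,\bar y)$ and $\bar w'=(\bar a',\bar y')$.*

*(i) For every $v$, $\operatorname{Var}_q\langle v,w\rangle\le\bar a^2\|v\|^2/d$.*

*(ii) If $H^2(q,q')\le1/2$, then $\|x(\bar w)-x(\bar w')\|^2\le16H^2(q,q')/d$.*

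*Proof.* (i) By Brascamp–Lieb and Lemma A.1, $\operatorname{Var}_q\langle v,w\rangle\le\|v\|^2\,\mathbb E_q[a^2]/(2d)$. Applied to the first coordinate, this gives $\mathbb E_q[a^2]\le2\bar a^2$. The claim follows.

(ii) Let $h=\|\bar w'-\bar w\|$, which we may assume positive, and let $\hat a=\max(\bar a,\bar a')$. Put $l(w)=\langle\bar w'-\bar w,\;w-\frac{\bar w+\bar w'}2\rangle/h$. By Cauchy–Schwarz and (i),

$$h^2=\Big(\int l\,(q'-q)\Big)^2\le2H^2\big(\mathbb E_ql^2+\mathbb E_{q'}l^2\big)\le H^2\Big(\frac{4\hat a^2}d+h^2\Big).$$

Hence $h^2\le8H^2\hat a^2/d$. Now apply the third claim of Lemma A.1. ∎

**Lemma A.3.** *Let $\psi$ be the function of the centroid rule. It is convex and $\frac12$-Lipschitz, and $0\le\psi(z)\le2z^2$. There is an absolute constant $v_0>0$ such that every centered log-concave $Z$ with variance $v\le v_0$ satisfies $\ln\mathbb Ee^{Z-\psi(Z)}\le-v/2$.*

*Proof.* The first claims are elementary. Near zero, $e^{z-\psi(z)}=1+z-\frac32z^2+O(|z|^3)$. Also $e^{z-\psi(z)}\le e^{|z|}$ everywhere. Hence

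$$e^{z-\psi(z)}\le1+z-z^2+Cz^4e^{|z|}\qquad\text{for all }z.$$

For $v\le1/4$, the tail bound gives $\mathbb E[Z^4e^{|Z|}]\le Cv^2$. Thus $\mathbb Ee^{Z-\psi(Z)}\le1-v+Cv^2$, which is at most $1-v/2$ for small $v$. ∎

We fix $\epsilon=\min\{1/32,\sqrt{v_0/8}\}$.

**Lemma A.4.** *For both rules and every $w^*$ in the closure of $\mathcal W$,*

$$S_T(w^*)\le Cd\Lambda-\frac d{128}M_T .$$

*Proof.* Let $\Phi_t=\phi-S_{t-1}$ and $Z_t(w)=\langle\Delta_t,w-w_t\rangle$. Since $\langle r_t,w_t\rangle=0$,

$$\Phi_{t+1}(w)=\Phi_t(w)-\langle r_{t-1},w-w_t\rangle-Z_t(w)+\psi(Z_t(w)). \tag{4}$$

Put $\lambda=1/(dT)$. For $w\in\mathcal W$, let $w^\lambda=(1-\lambda)w^*+\lambda w\in\mathcal W$. On $\mathcal W$ we have $3a^2\le4a^2-\|y\|^2\le4a^2$, so

$$\phi(w^\lambda)\le\phi(w)+10d\ln\frac{4}{3\lambda^2}.$$

The diameter of $\mathcal W$ is at most $2\sqrt2\,a_0$. For both rules, $|\psi'(Z_t)|\le1/2$ on its closure. Hence $S_T$ is $3T$-Lipschitz there, and $S_T(w^\lambda)\ge S_T(w^*)-1$. Therefore

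$$\Phi_{T+1}(w^\lambda)\le\Phi_1(w)-S_T(w^*)+Cd\Lambda\qquad\text{for all }w\in\mathcal W. \tag{5}$$

**Newton rule.** Let $\tilde w_t$ minimize $\Phi_t$ on $\mathcal W$, and let $\tilde x_t=x(\tilde w_t)$. The minimizers exist because $\phi$ tends to infinity at the apex. By first-order optimality of $\tilde w_t$ and of $w_t$, together with (4),

$$\Phi_t(w_t)\ge\Phi_t(\tilde w_t)+D_{\Phi_t}(w_t,\tilde w_t),$$

$$\Phi_{t+1}(\tilde w_{t+1})\ge\Phi_t(w_t)+D_{\Phi_t}(\tilde w_{t+1},w_t)-Z_t(\tilde w_{t+1})+Z_t(\tilde w_{t+1})^2 .$$

Let $A_t=I+\sum_{s\le t}\Delta_s\Delta_s^\top$. Split the bound on $D_\phi$ in Lemma A.1 into two halves and use $a_0\le1/32$. This gives

$$D_{\Phi_t}(w,w')\ge\frac d4\|x(w)-x(w')\|^2+(w-w')^\top A_{t-1}(w-w').$$

Since $h^\top A_th-\langle\Delta_t,h\rangle\ge-\frac14\Delta_t^\top A_t^{-1}\Delta_t$ for all $h$, we obtain

$$\min\Phi_{t+1}-\min\Phi_t\ge\frac d4\big(\|x_t-\tilde x_t\|^2+\|x_t-\tilde x_{t+1}\|^2\big)-\frac14\Delta_t^\top A_t^{-1}\Delta_t .$$

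By concavity of $\ln\det$, we have $\sum_t\Delta_t^\top A_t^{-1}\Delta_t\le\ln\det A_T\le(d+1)\ln(1+8T)$. Summing over $t$ therefore yields

$$\min\Phi_{T+1}-\min\Phi_1\ge\frac d8M_T-Cd\Lambda .$$

Comparing this with (5) at $w=\tilde w_1$ proves the claim.

**Centroid rule.** Let $W_t=\int_{\mathcal W}e^{-\Phi_t}$ and $q_t=e^{-\Phi_t}/W_t$. Let $\pi_t$ be the density proportional to $e^{-\Psi_t}$, whose mean is $w_t$. These densities and all their linear tilts are admissible. Define

$$\alpha_t=\mathrm{KL}(\pi_t\|q_t),\qquad\beta_t=\mathrm{KL}(\pi_t\|q_{t+1}),\qquad v_t=\mathbb E_{\pi_t}Z_t^2 .$$

Since $\pi_t\propto q_te^{\langle r_{t-1},w-w_t\rangle}$ and the exponent has mean zero under $\pi_t$,

$$\alpha_t=-\ln\mathbb E_{q_t}e^{\langle r_{t-1},w-w_t\rangle}=\ln\mathbb E_{\pi_t}e^{-\langle r_{t-1},w-w_t\rangle}\le\epsilon^2 .$$

For the last step, consider $s\mapsto\ln\mathbb E_{\pi_t}e^{-s\langle r_{t-1},w-w_t\rangle}$. This function and its derivative vanish at $0$. Its second derivative is at most $2a_0^2/d=2\epsilon^2$ by Lemma A.2(i).

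The same lemma gives $v_t\le8\epsilon^2\le v_0$. Under $\pi_t$, the variable $Z_t$ is centered and log-concave. By (4) and Lemma A.3,

$$\ln\frac{W_{t+1}}{W_t}=-\alpha_t+\ln\mathbb E_{\pi_t}e^{Z_t-\psi(Z_t)}\le-\alpha_t-\frac{v_t}2 .$$

Also $q_{t+1}\propto\pi_te^{Z_t-\psi(Z_t)}$, so

$$\beta_t=\mathbb E_{\pi_t}\psi(Z_t)+\ln\mathbb E_{\pi_t}e^{Z_t-\psi(Z_t)}\le2v_t .$$

It follows that $H^2(\pi_t,\pi_{t+1})\le2(\beta_t+\alpha_{t+1})\le34\epsilon^2\le1/2$. Lemma A.2(ii) now gives $\|x_{t+1}-x_t\|^2\le32(\beta_t+\alpha_{t+1})/d$. Consequently

$$\ln\frac{W_{T+1}}{W_1}\le-\frac14\sum_{t=1}^T(\alpha_t+\beta_t)\le-\frac d{128}M_T .$$

Finally, restrict the integral $W_{T+1}$ to $\{w^\lambda:w\in\mathcal W\}$ and apply (5). This gives

$$\ln\frac{W_{T+1}}{W_1}\ge(d+1)\ln\lambda+S_T(w^*)-Cd\Lambda .$$

The last two displays prove the claim. ∎

### A.2 Proof of Theorem 3.1

Replace $\rho_t$ by $\max\{\rho_t,-1\}$. This preserves the hypothesis, does not decrease $\sum_t\rho_t$, and does not increase $P$. We may therefore assume that

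$$B_t:=\langle g_t,x_t-u\rangle-\rho_t\in[0,2].$$

Set $B_0=0$. Fix $a\in[0,a_0]$ and let $w^*=(a,au)$. Then $\langle r_t,w^*\rangle=a(\rho_t+B_t)$, and

$$\langle\Delta_t,w^*-w_t\rangle=\underbrace{a(B_t-B_{t-1})}_{z}+\underbrace{a(\rho_t-\rho_{t-1})-\langle\Delta_t,w_t\rangle}_{z'} .$$

For both rules,

$$\psi(z+z')\le\tfrac12|z|+2z'^2 .$$

For the centroid rule this follows from Lemma A.3. For the Newton rule it follows from $(z+z')^2\le2z^2+2z'^2$ and $|z|\le2a_0\le1/4$.

Next, $\langle\Delta_1,w_1\rangle=0$, and $\langle\Delta_t,w_t\rangle=a_t\langle g_{t-1},x_t-x_{t-1}\rangle$ for $t\ge2$. Using $|B_t-B_{t-1}|\le B_t+B_{t-1}$, we get

$$\sum_{t=1}^T\psi(\langle\Delta_t,w^*-w_t\rangle)\le a\sum_{t=1}^TB_t+4a^2P+4a_0^2M_T .$$

The terms $B_t$ cancel in $S_T(w^*)$, leaving

$$S_T(w^*)\ge a\sum_{t=1}^T\rho_t-4a^2P-4a_0^2M_T .$$

Since $4a_0^2\le d/256$, Lemma A.4 gives

$$a\sum_{t=1}^T\rho_t\le Cd\Lambda+4a^2P-\frac d{256}M_T .$$

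Taking $a=0$ proves (1), and taking $a=\eta$ proves (2).

For the first bound in (3), take $a=\min\{a_0,\sqrt{d\Lambda/P}\}$ and note that $d/a_0=\kappa/\epsilon$. For the second, take $\rho_t=\langle g_t,x_t-u\rangle$, so that $P\le4T$. If $T\ge d\Lambda$, then $\kappa\Lambda\le\sqrt{dT\Lambda}$ and the first bound suffices. Otherwise the sum is at most $T\le\sqrt{dT\Lambda}$. ∎

### A.3 Proof of Theorem 3.2

Fix $u$, and let

$$\rho_t=F_t(x_t)-F_t(u)+\langle\xi_t,x_t-u\rangle .$$

By convexity, $\rho_t\le\langle g_t,x_t-u\rangle$. We have $|\rho_1|\le GD+D\|\xi_1\|$, and for $t\ge2$,

$$|\rho_t-\rho_{t-1}|\le\delta_t+G\|x_t-x_{t-1}\|+D\|\xi_t\|+D\|\xi_{t-1}\| .$$

By (1) and (3), on every sample path and for all $u$,

$$\mathfrak R_T(u)\le C\Bigg(GD\kappa\Lambda+\sqrt{d\Lambda\Big(\sum_{t\ge2}\delta_t^2+D^2\sum_t\|\xi_t\|^2\Big)}\Bigg)+\sum_t\langle\xi_t,u-x_t\rangle. \tag{6}$$

The last sum is at most $D\|\sum_t\xi_t\|+\sum_t\langle\xi_t,x_1-x_t\rangle$. This bound does not depend on $u$. Its expectation is at most $D\sqrt{\sigma_{1:T}^2}$, because the $\xi_t$ are martingale differences. Maximize over $u$, take expectations and apply Jensen's inequality. ∎

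## B Omitted Details of Section 4.1

### B.1 Proof of Theorem 4.1

For player $i$, Assumption 2.3 gives $\delta_t\le2L\|x_{-i,t}-x_{-i,t-1}\|$. Applying (1) to each opponent,

$$\sum_{t=2}^T\delta_t^2\le4L^2\sum_{j\ne i}\sum_{t=2}^T\|x_{j,t}-x_{j,t-1}\|^2\le CnL^2D^2\Lambda .$$

Theorem 3.2 now gives the expected bound, and (6) gives the deterministic one.

Under the empirical distribution of play, the largest gain of player $i$ from a fixed deviation is $\mathfrak R_T^i/T$. This is the claim about coarse correlated equilibria.

If $n=2$ and $\ell_2=-\ell_1$, we may take $L=G$. By convexity and concavity, the averages $\bar x_1,\bar x_2$ satisfy

$$\max_{u_2}\ell_1(\bar x_1,u_2)-\min_{u_1}\ell_1(u_1,\bar x_2)\le\frac{\mathfrak R_T^1+\mathfrak R_T^2}{T}.\qquad∎$$

### B.2 Proof of Proposition 4.2

Let $\mathcal X_1$ be the ball of radius $D/2$ about the origin, and give all other players zero loss. Draw $s$ uniformly from $\{\pm1\}^d$, and let player 1 have loss $f(x)=G\max_ls_lx^{(l)}$. Its minimum is $-GD/(2\sqrt d)$. The oracle returns $Gs_l\mathbf e_l$ for the smallest maximizing index $l$, so it has $2d$ possible answers.

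Fix the player's internal randomness. As $s$ varies, $x_t$ takes at most $(2d)^{t-1}$ values. Each value has negative loss for at most one $s$. Hence

$$\Pr(f(x_t)<0)\le(2d)^{t-1}2^{-d}\le\tfrac12\qquad\text{whenever}\quad t-1\le\frac{d-1}{\log_2(2d)}.$$

There are at least $d/(2\log_2(2d))$ such rounds in $[T]$. Each contributes at least $GD/(4\sqrt d)$ to the expected regret, and every other round contributes a nonnegative amount. Some fixed $s$ therefore attains the bound. ∎

## C Omitted Details of Section 4.2

Take $G=D=1$. Each round has regret at most $1$, so both claims are trivial if $T\le Cn$. We assume otherwise.

Every point used in block $k$, including the points $b\pm d\theta^7\mathbf e_l$ used in the proof, has the form $(1-1/T)z_k+v$ with

$$\|v\|\le\sqrt d\,\theta^2+d\theta^7\le\varrho/T .$$

Such a point is feasible and lies within $2/T$ of $z_k$.

### C.1 Proof of Theorem 4.4(a)

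**Local linearity.** Fix a player $i$ and a block that starts before anyone has switched to $\mathcal B$. Condition on the earlier blocks and on the opponents' base points $b_{-i}$. The function $f=\ell_i(\cdot,b_{-i})$ is almost surely differentiable at $b$. Let

$$\varphi(v)=f(b+v)-f(b)-\langle\nabla f(b),v\rangle\ge0,\qquad h=d\theta^7 .$$

Write $\gamma(x)=f(x+h\mathbf e_l)-f(x)$, so that $|\gamma|\le h$. Then

$$\varphi(h\mathbf e_l)+\varphi(-h\mathbf e_l)=\gamma(b)-\gamma(b-h\mathbf e_l).$$

The $l$-th coordinate of $b$ is uniform on an interval of length $2\theta^2$. When we average over it, everything cancels except two end intervals of length $h$. The mean is therefore at most $h^2/\theta^2$. Summing over $l$ gives

$$\mathbb E\max_{l,\pm}\varphi(\pm h\mathbf e_l)\le d^3\theta^{12}.$$

By Markov's inequality, this maximum is at most $\theta^9$, except with probability $d^3\theta^3\le(nT)^{-3}$. The ball of radius $\theta^7$ lies in the convex hull of the points $\pm h\mathbf e_l$. Since $\varphi$ is convex and $\varphi(0)=0$, we then have

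$$0\le\varphi(v)\le\theta^2\|v\|\qquad\text{for all }\|v\|\le\theta^7. \tag{7}$$

**The good event.** Draw all audit coins in advance. Let $\mathcal E$ be the event that:

1. inequality (7) holds for all players in all blocks that start before any switch;
2. no slot has four or more rounds in which someone audits;
3. fewer than $K$ rounds contain audits by two or more players.

The first condition fails with probability at most $1/T$. The second fails with probability at most $T\binom74(np)^4=35/T$. A round contains two audits with probability at most $(np)^2=1/T$, so the third fails with probability at most $\binom TKT^{-K}\le1/K!\le1/T$. The complement of $\mathcal E$ thus adds $O(1)$ to the expected regret.

On $\mathcal E$, consider a complete block that starts before any switch. The readings are exactly $f(b)$ and $f(b+\theta^9\mathbf e_l)$. By (7) and $\|\nabla f(b)\|\le1$,

$$\|g_k-\nabla f(b)\|\le\sqrt d\,\theta^2 .$$

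Suppose player $i$ is the only one to audit in some round. At most one opponent is then away from its base point, and by exactly $\theta^9$. The discrepancy of the audit is at most $\theta^9+\theta^9+\sqrt d\,\theta^9\le\tau$, so the audit passes. By induction on the blocks, nobody ever switches.

**Regret.** Let $\mathbf z_k$ be the profile of proposed points, and put

$$\bar\rho_k=\ell_i(\mathbf z_k)-\ell_i(u,\mathbf z_{-i,k}).$$

Each round of block $k$ has regret at most $\bar\rho_k+C\sqrt n/T$. Moreover,

$$\bar\rho_k\le f(b)-f(u)+\frac{C\sqrt n}T\le\langle g_k,z_k-u\rangle+\frac{C'\sqrt n}T$$

for an absolute constant $C'$. Apply (3) with $\rho_k=\bar\rho_k-C'\sqrt n/T$. By (1) for all players, $P\le Cn\Lambda$. Allowing for one incomplete block, on $\mathcal E$ we have

$$\mathfrak R_T^i\le Cm(\kappa+\sqrt{nd})\Lambda+C\sqrt n+m .$$

Since $m\le14nd$, this proves (a). ∎

### C.2 Proof of Theorem 4.4(b)

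Let $F_1,\dots,F_T$ be fixed, and consider a block that starts before the switch.

**The ideal model.** For each slot, list the seven values that the losses take at the scheduled action. Call a value that occurs at least four times in this list the *ideal reading*. The ideal readings depend on $b$ but not on the audits of the block. If an actual reading exists, it equals the ideal one.

When all needed ideal readings exist, they define an affine function $\mu(x)=\nu_0+\langle g_k,x-b\rangle$. In such a block, call round $t$ *faithful* if $|F_t-\mu|\le\tau$ on at least three quarters of the audit ball, and *unfaithful* otherwise. In any other block, the player switches or the horizon ends.

**Faithful rounds.** Let $\mathcal S$ be the part of the audit ball where $|F_t-\mu|\le\tau$. Put

$$\lambda=\frac{\theta^7}{8d},\qquad\mathcal S'=(1-\lambda)\mathcal S+\lambda u .$$

Both sets lie in the ball of radius $\theta^7(1+\frac1{8d})$ about $b$. In units of the volume of the audit ball, that ball has volume at most $e^{1/8}$. The volumes of $\mathcal S$ and $\mathcal S'$ sum to at least $\frac34(1+\frac78)>e^{1/8}$. The two sets therefore intersect, so there are $x,x'\in\mathcal S$ with $x'=(1-\lambda)x+\lambda u$.

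Convexity of $F_t-\mu$ gives

$$F_t(u)-\mu(u)\ge-\frac{2\tau}{\lambda}=-48d^2\theta^2 .$$

The played point $x_t$ is within $2\theta^7$ of $x$, so $F_t(x_t)\le\nu_0+\tau+3\theta^7$. Hence

$$F_t(x_t)-F_t(u)\le\langle g_k,z_k-u\rangle+C/T. \tag{8}$$

**Unfaithful rounds.** In these rounds (8) holds with an additional $2$ on the right. Whether a round is unfaithful is determined before its audit coin is drawn. Each unfaithful round produces an audit that disagrees with $\mu$ by more than $\tau$ with conditional probability at least $p/4$.

Let $N$ count the unfaithful rounds up to the $K$-th such audit, the switch or the horizon, whichever comes first. By optional stopping, $\mathbb EN\le4K/p$. Every unfaithful round in a block that is passed to Algorithm 1 is counted in $N$.

**Summation.** At most $T/m$ blocks are passed to Algorithm 1. By the second bound in (3), their linear terms in (8) total at most

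$$Cm\sqrt{d\Lambda T/m}\le Cd\sqrt{n\Lambda T}.$$

Before $\mathcal B$ starts, at most one block is not passed on, and it costs at most $\min\{m,T\}\le\sqrt{mT}$. Conditionally on the switching time, the remaining losses form a fixed sequence, on which $\mathcal B$ has expected regret at most $R_{\mathcal B}(T)$. Altogether,

$$\mathbb E[\mathfrak R_T(u)]\le Cd\sqrt{n\Lambda T}+\frac{8K}p+\sqrt{mT}+C+R_{\mathcal B}(T).$$

Since $K/p\le Cn\Lambda\sqrt T$, this proves (b). ∎
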